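# Short Proofs for Scheduling on Parallel Machines with a Predicted Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris recently determined when an optimal schedule on parallel machines can be recovered from a job order in which every job is at most $k$ positions from its true place. We give a simpler proof of their classification. Each algorithm becomes a single path computation in an acyclic graph, with no nested dynamic programs, and the running times for release times and for precedence constraints improve. On the negative side, we replace their gadget construction by a reduction with unit jobs, three time slots and one counting argument. It shows that $P\mid\mathrm{prec}\mid C_{\max}$ is NP-complete already for $k=1$, whereas the original proof needs $k=2$.

## 1 Introduction

A learning-augmented algorithm receives, together with its input, a prediction that may contain errors. For an NP-hard problem, one may hope that a rough picture of an optimal solution suffices to compute an optimum exactly. Braverman and Mossel [6] showed how to optimize an ordering once every element is known to be near its final position, and Bampis et al. [4] extended this to a class of NP-hard permutation problems.

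Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris [3] took the question to parallel machines. After showing that greedy orders and job assignments are too fragile to serve as predictions, they turn to the *order-based encoding*, which lists the jobs machine by machine. Their main result describes the power of this encoding when every job is displaced by at most $k=O(\log n)$ positions:

- Problems determined by the partition of the jobs become polynomial, and so does weighted completion time with release times.
- With precedence constraints, the makespan can be minimized in pseudopolynomial time on a fixed number of machines.
- With precedence constraints and arbitrarily many machines, the problem stays NP-hard, even for $k=2$.

**Our Contribution.** We prove all of these statements, with the same or stronger bounds (Table 1). We do not revisit the other encodings.

The largest simplification is in the hardness proof. In [3], every occurrence of a literal has a gadget of four jobs with tailored lengths, and correctness rests on two inductions over time slots. Our jobs have unit length, and correctness follows by counting the jobs in the first and last of three slots. The prediction is handled by one observation: swapping disjoint adjacent pairs can carry a free slot across many machines, while no job moves by more than one position.

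For a fixed number of machines, the algorithm of [3] enumerates partitions, passes to a decision problem, and runs a backward dynamic program for each partition. We let the clock run forward and record which jobs have started. The prediction serves only to bound the number of states. For release times, [3] nests a dynamic program with Pareto lists inside another one, and must control how displacement changes on subsets of jobs. We need one graph and none of these steps.

For partition problems, the proof in [3] is already short. Ours is the same recurrence in the language of paths, and we claim no novelty for it. A remark in Section 3 shows that its enumeration is essentially unavoidable.

| Problem | Result in [3] | This paper |
|---|---|---|
| $m$-way partitioning | $O(mn^2 2^{4k}F)$, Thm. 12 | same bound, Thm. 4 |
| $P\mid r_j\mid\sum w_jC_j$ | $mn^4\,2^{O(k)}$, App. B | $O(mn^2\log n)\,2^{O(k)}$, Thm. 5 |
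| $Pm\mid\mathrm{prec}\mid C_{\max}$ | $O((n4^k)^{2m}(kL)^{m+1})$, Thm. 14 | $O((n4^k)^{2m-1}n^2L^m)$, Thm. 6 |
| $P\mid\mathrm{prec}\mid C_{\max}$ | strongly NP-complete for $k=2$, Thm. 15 | already for $k=1$ and unit jobs, Thm. 7 |

*Table 1: Results for order-based predictions. Here $L=\sum_j p_j$, and $F\ge n$ bounds the time to evaluate the cost of one machine.*

Several ingredients come from earlier work. That bounded displacement leaves few possible prefixes is the basic observation of [3, 4, 6], and a similar one underlies Balas's layered network for the TSP [2]. Cutting an order into pieces by a shortest path is standard in vehicle routing [9]. Treating a schedule as a path through states of partial progress goes back to Akers and to Servakh; see [5]. Our reduction adapts the three-slot Clique reduction of Lenstra and Rinnooy Kan [8], and uses the familiar view of satisfying assignments as hypercliques (see, e.g., [1]). What we add to it is a job order that stays within distance one of an optimal schedule.

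Section 2 fixes the model and counts prefixes. Sections 3 and 4 give the algorithms, Section 5 gives the reduction, and Section 6 concludes. The only external result we use is the NP-completeness of 3-SAT [7].

## 2 Preliminaries

We use three-field notation: there are $m$ identical machines, and $m$ is part of the input for $P$ and fixed for $Pm$. Schedules are non-preemptive. Processing times $p_j$ are positive integers, release times $r_j$ and weights $w_j$ are non-negative, and arithmetic operations take unit time. We write $[a]=\{1,\dots,a\}$, which is empty for $a\le0$, and call the interval $(t-1,t]$ *slot $t$*.

In the absence of release times, we assume that all start times are integers. Rounding them down preserves feasibility and the order on each machine, and delays no job.

**Definition 1 (Order-based encoding [3]).** The *encoding* of a solution lists the jobs of machine 1 in processing order, then those of machine 2, and so on. The boundaries between machines are not marked. An order $\sigma$ is a *$k$-perturbed encoding* if some optimal solution has an encoding $\sigma^*$ such that the positions of each job in $\sigma$ and $\sigma^*$ differ by at most $k$. We call this solution the *hidden optimum*.

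The algorithms receive $\sigma$ and $k$. In Sections 3 and 4 we name the jobs so that $\sigma=(1,\dots,n)$, and set

$$\mathcal P=\{P\subseteq[n]:\ [\,|P|-k\,]\subseteq P\subseteq[\,|P|+k\,]\},\qquad N=(n+1)4^k .$$

**Lemma 2.** *The job set of every prefix of $\sigma^*$ belongs to $\mathcal P$. Moreover, $|\mathcal P|\le N$, and $\mathcal P$ can be listed in time $O(nN)$.*

*Proof.* Among the first $c$ positions of $\sigma^*$ we find every job $j\le c-k$ and no job $j>c+k$. A member of $\mathcal P$ of size $c\in\{0,\dots,n\}$ is determined by its intersection with $\{c-k+1,\dots,c+k\}$, so it suffices to try $4^k$ subsets for each $c$. ∎

Each algorithm below builds an acyclic graph in which every path from the start to the goal is a feasible solution, and the hidden optimum is one of these paths. A best path is therefore optimal. It is found by one pass in topological order, whether the arc costs are combined by sum or by maximum.

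## 3 Predicted orders: Independent machines

We begin with problems in which the machines do not interact once the jobs are assigned.

**Definition 3 ($m$-way partitioning [3]).** Given set functions $f_1,\dots,f_m$, each computable in time $F\ge n$, partition the jobs into possibly empty sets $S_1,\dots,S_m$ so as to minimize $\max_i f_i(S_i)$.

**Theorem 4.** *With a $k$-perturbed encoding, $m$-way partitioning can be solved in time $O(mn^22^{4k}F)$.*

*Proof.* Take a vertex $(i,P)$ for each $0\le i\le m$ and $P\in\mathcal P$. Whenever $Q\subseteq P$, add an arc from $(i-1,Q)$ to $(i,P)$ of cost $f_i(P\setminus Q)$. Along a path from $(0,\emptyset)$ to $(m,[n])$, the differences $P\setminus Q$ form a partition whose value is the largest arc cost. By Lemma 2, the hidden optimum is such a path. There are at most $mN^2$ arcs, and each takes time $O(F)$. ∎

The same proof works for $\sum_i f_i(S_i)$, or for any other monotone way of accumulating the costs machine by machine. It thus covers the applications in [3], including makespan and weighted completion time on identical or unrelated machines.

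*Remark.* If the $f_i$ are given as oracles, the enumeration cannot be avoided. Let $m=3$, $k\ge1$, and let $n\ge8k$ be even. Choose $Q,P\in\mathcal P$ with $k\le|Q|\le n/2-k$ and $n/2+k\le|P|\le n-k$. Let $f_1=f_3=0$, and let $f_2$ be $0$ on $P\setminus Q$ and $1$ elsewhere. Listing $Q$, $P\setminus Q$ and $[n]\setminus P$, each in increasing order, displaces no job by more than $k$, so the prediction is valid. Since $Q\subseteq[n/2]\subseteq P$, different choices give different sets $P\setminus Q$. In the worst case, a deterministic algorithm must query all but one of them, which takes $\Omega\big(n^2\binom{2k}{k}^2\big)=\Omega(n^22^{4k}/k)$ evaluations.

For weighted completion time with release times, evaluating $f_i$ is itself NP-hard. We avoid evaluating it by adding one job at a time.

**Theorem 5.** *With a $k$-perturbed encoding, $P\mid r_j\mid\sum w_jC_j$ can be solved in time $O(mn^2\log n)\cdot2^{O(k)}$.*

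*Proof.* A vertex $(i,P,t)$ says that the jobs of $P\in\mathcal P$ are scheduled, and that the current machine $i\in[m]$ is free from time $t$. It has two kinds of outgoing arcs:

- to $(i+1,P,0)$ at cost $0$, if $i<m$;
- to $(i,P\cup\{j\},t')$ at cost $w_jt'$, where $t'=\max\{t,r_j\}+p_j$, if $j\notin P$ and $P\cup\{j\}\in\mathcal P$.

Every arc increases $i+|P|$, so the graph is acyclic. A path from $(1,\emptyset,0)$ to a vertex with $P=[n]$ is a feasible schedule of the same cost. We may assume that the hidden optimum starts each job as early as its machine orders allow. It is then such a path, by Lemma 2.

We generate only the reachable vertices. An arc adding job $j$ to $P$ has $|P|-k<j\le|P|+k+1$, so there are at most $2k+1$ choices of $j$. Suppose that $(i,P,t)$ is reached with $t>0$. Let $u$ be the last job on machine $i$ that starts exactly at its release time; it exists because the first job does so. Let $Q\in\mathcal P$ be the set to which $u$ was added. The machine has not been idle since $u$ started, so

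$$t=r_u+\sum_{j\in P\setminus Q}p_j .$$

Hence each pair $(i,P)$ occurs with at most $1+(2k+1)N$ values of $t$, and there are $O(mn^2)\cdot2^{O(k)}$ vertices and arcs. Store each $P$ as its size and $2k$ bits, and keep its values of $t$ in a search tree. Each arc then takes time $O(k+\log n)$. ∎

## 4 Predicted orders: Precedence constraints on few machines

Precedence constraints couple the machines, so we advance all of them together in time. Recall that $L=\sum_jp_j$.

**Theorem 6.** *With a $k$-perturbed encoding, $Pm\mid\mathrm{prec}\mid C_{\max}$ can be solved in time $O\big((n4^k)^{2m-1}n^2L^m\big)$.*

Since $n^2\le n4^k\cdot L$, this implies the bound of [3] for every $k\ge1$.

*Proof.* At any moment of the hidden optimum, the jobs that have started on machine $i$ form a contiguous piece of $\sigma^*$, which is a difference of two prefixes. For machine 1, the smaller prefix is empty. By Lemma 2, the set of all started jobs therefore belongs to

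$$\mathcal U=\Big\{\bigcup_{i=1}^m(P_i\setminus Q_i):\ P_i,Q_i\in\mathcal P,\ Q_1=\emptyset\Big\},\qquad|\mathcal U|\le N^{2m-1}.$$

**The graph.** A state consists of a set $S\in\mathcal U$ of started jobs and a status for each machine. The status is either *idle*, or a job $j$ with a remaining time in $[p_j]$. A job is *finished* if it is in $S$ and on no machine. There are two kinds of arcs:

- *Start*, of cost $0$. Choose a job $j\notin S$ whose predecessors are all finished and for which $S\cup\{j\}\in\mathcal U$. Add it to $S$, and put it on an idle machine with remaining time $p_j$.
- *Tick*, of cost $1$, available if some machine is busy. Decrease all remaining times by one. A machine whose remaining time reaches zero becomes idle.

A start enlarges $S$, and a tick keeps $S$ and lowers the total remaining time. So the graph is acyclic.

**Correctness.** Consider a path from $(\emptyset,\text{all idle})$ to $([n],\text{all idle})$. Let each job begin at the time given by the number of ticks before its start arc. This is a feasible schedule whose makespan is the cost of the path.

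Conversely, follow the hidden optimum: for $t=0,1,\dots$, start the jobs that begin at time $t$, and then tick if some machine is busy. Throughout, the started jobs of each machine form an initial segment of its sequence, so $S$ stays in $\mathcal U$. We obtain a path whose cost is at most the optimal makespan.

**Running time.** There are at most $N^{2m-1}(L+1)^m$ states, each with at most $mn+1$ outgoing arcs. With $\mathcal U$ stored in a trie, an arc is tested and its endpoint located in time $O(n)$. As $m$ is fixed, the bound follows. ∎

To minimize $\sum w_jC_j$ instead, let a tick cost the total weight of the jobs that are unfinished just before it. For unrelated machines, let a start use the processing time on the chosen machine.

## 5 Where predicted orders stop helping

We now let the number of machines be part of the input. A $1$-perturbed encoding is also $2$-perturbed, so the next theorem contains the hardness result of [3].

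**Theorem 7.** *$P\mid\mathrm{prec}\mid C_{\max}$ with a $1$-perturbed encoding is strongly NP-complete, even if all jobs have unit length and the target makespan is $3$.*

*Proof.* A schedule certifies a yes-instance, so the problem is in NP. For hardness, let $\Phi$ be a 3-SAT formula on $v\ge3$ variables.

A *triple* is a set of three literals on distinct variables such that making these literals true falsifies no clause. Group the triples by their sets of variables. This gives $q=\binom v3$ groups. If a group is empty, then $\Phi$ is unsatisfiable, and we output a fixed no-instance (four jobs on one machine). Otherwise, let $g$ be the total number of triples.

**Construction.** There are $m=v+g$ machines and two kinds of unit jobs:

- $m+v$ *sources*, namely the $2v$ literals and $g$ *blockers*;
- $m+q$ *sinks*, namely the $g$ triples and $v+q$ *fillers*.

Every source precedes every sink, with one exception: a literal precedes a triple only if it belongs to that triple. There are no other constraints.

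**The predicted order.** We arrange the jobs in $m$ rows, one per machine, writing $B$ for blockers and $Z$ for fillers, each used once. Each variable $x$ gets the row $(x,\bar x,Z)$. Each group $\{\tau_1,\dots,\tau_s\}$ gets the $s$ consecutive rows

$$(B_1,\tau_1),\ \dots,\ (B_{s-1},\tau_{s-1}),\ (B_s,\tau_s,Z).$$

Let $\sigma$ be the concatenation of all rows. Every row consists of at most two sources followed by at most two sinks. Running the sources in slots 1 and 2 and the sinks in slots 3 and 4 shows that *$\sigma$ encodes a feasible schedule of makespan at most $4$.*

**If the makespan is at most 3, then $\Phi$ is satisfiable.** Slot 3 holds at most $m$ sinks. So at least $q$ sinks run earlier, and all their predecessors run in slot 1. A filler has more than $m$ predecessors, so these sinks are triples.

Hence slot 1 contains all $g$ blockers, and the set $A$ of literals in slot 1 has size at most $m-g=v$. Yet $A$ contains at least $\binom v3$ triples. It follows that $|A|=v$ and that every three literals of $A$ form a triple.

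In particular, no two literals of $A$ share a variable, so $A$ is a truth assignment. If $A$ falsified a clause, then some three of its literals would already do so, contrary to the definition of a triple.

**If $\Phi$ is satisfiable, then makespan 3 is achieved close to $\sigma$.** Fix a satisfying assignment. In each variable row, put the true literal first. In each group, exactly one triple $\tau_a$ consists of true literals. Write $\tau_{s+1}=Z$ and replace the rows of the group by

$$(B_h,\tau_h)\ \text{ for }h<a,\qquad(B_a,\tau_a,\tau_{a+1}),\qquad(B_h,\tau_{h+1})\ \text{ for }a<h\le s .$$

In the concatenated order, this just swaps the neighbors $B_h$ and $\tau_h$ for every $h>a$ (Figure 1). No job moves by more than one position.

```
predicted:   B1 τ1 | B2 τ2 | B3 τ3 | B4 τ4 Z
modified:    B1 τ1 | B2 τ2 τ3 | B3 τ4 | B4 Z
```

*Figure 1: A group with $s=4$ and $a=2$. The bars separate machines and are not part of the encoding.*

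Run the first job of each row in slot 1, the last in slot 3, and the middle one, if there is one, in slot 2. Slot 1 then holds the blockers and the true literals. Slot 2 holds the false literals and the chosen triples, whose predecessors are all in slot 1. The remaining sinks run in slot 3, after all sources. The schedule is therefore feasible.

**The prediction is valid in both cases.** If $\Phi$ is satisfiable, the schedule just built is optimal, because there are more than $2m$ jobs. If $\Phi$ is unsatisfiable, the optimum is $4$, and $\sigma$ itself encodes an optimal schedule. Thus $\sigma$ is always a $1$-perturbed encoding, and the optimum is $3$ exactly when $\Phi$ is satisfiable. The instance has $O(v^3)$ unit jobs and is built in polynomial time. ∎

The optimum of these instances is either $3$ or $4$. So, unless $\mathrm P=\mathrm{NP}$, even a $1$-perturbed encoding does not allow a polynomial-time approximation ratio below $4/3$.

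## 6 Conclusion

The algorithmic value of a predicted order comes from one fact: the hidden order has only $O(n4^k)$ possible prefixes. This suffices when the machines can be treated one after another, or when there are few enough to follow them all at once. With many coupled machines, swaps of adjacent jobs already encode satisfiability.

Our reduction does not settle the case $k=0$, where the order is exact and only the boundaries between machines are unknown. It would be interesting to know whether $P\mid\mathrm{prec}\mid C_{\max}$ remains hard in that case.
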